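# The Exact Regret Exponent of Doubly Inhomogeneous Reinforcement Learning when M Clusters Merge Asynchronously

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much offline reinforcement learning (RL) can gain by pooling $N$ trajectories of length $T$ when subjects leave $M$ latent past clusters at staggered, unknown times. Hu et al. (2022) obtain a regret of order $(NT)^{-1/2}$, up to logarithms, when no subject has changed recently. We show that if changes keep arriving at a bounded rate, the minimax regret has exact order $(1-\gamma)^{-1}(N^{\beta_M}T)^{-1/2}$, where
$$\beta_M=\frac{2\cdot 3^M-1}{3^{M+1}-2}=\frac57,\ \frac{17}{25},\ \frac{53}{79},\ \dots\ \downarrow\ \frac23 .$$
The exponent is thus set by clusters that no longer exist, even if all subjects now share the same dynamics. We prove the lower bound by a multiscale construction and match it, with no logarithmic loss, by an algorithm that estimates no change point. We also find the exact exponents when the past dynamics, the past memberships or the change points are revealed.

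## 1. Introduction

Offline RL learns a treatment policy by pooling observations over subjects and over time. In mobile health, both kinds of pooling are hazardous. Users differ in how they respond to prompts, and their responses fade as they habituate. Hu et al. (2022) call such environments *doubly inhomogeneous*. They propose to learn from *best data rectangles*, each consisting of one cluster and the period since the last change by any of its members.

Users do not habituate on the same day. The framework of Hu et al. allows for this, and its examples include asynchronous evolution and the merging of clusters. Their regret bound, however, requires each rectangle to have width proportional to $T$ (their Assumption 3). Under that assumption the worst-case order $(NT)^{-1/2}$ cannot be improved, because it is already the minimax order for stationary data. What remains open is whether the assumption can be dropped. If changes arrive steadily, a single late changer shrinks the rectangle to a width of about $T/N$, although a constant fraction of all the data comes from the current dynamics.

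This paper asks how much of those data any method can use.

### 1.1. Contributions

1. **Theoretically**, we find the minimax regret up to constants for every number $M$ of past clusters. Even for $M=1$, the $N$ subjects are worth only $N^{5/7}$ stationary trajectories. The result covers every polynomial decay of the frequency of changes near the endpoint.

2. **Methodologically**, we give an algorithm that attains the bound in finite Markov decision processes (MDPs) with positive transition probabilities. It uses the distant past to remove the bias of recent data.

3. **Conceptually**, we separate the costs of the two inhomogeneities. Hiding the change points lowers the exponent from $1$ to $5/7$. Hiding the past memberships as well lowers it to $\beta_M$.

### 1.2. Related work

The closest work falls into three groups.

1. **Inhomogeneous RL.** Li et al. (2022) treat change points, and Chen et al. (2024) treat latent clusters. Under double inhomogeneity, Bian et al. (2025) study policy evaluation and Hu et al. (2022) study policy learning. We use the latter's framework and regret criterion. Their negative results concern particular baseline algorithms, whereas ours apply to every procedure.

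2. **Subject-specific change points.** Foster and George (1993) estimate a mean from one series with the change point as a nuisance parameter. Joseph and Wolfson (1993) prove consistency of maximum likelihood for many series with common pre- and post-change laws, the analogue of our case $M=1$. Bardwell et al. (2019) and Chan (2023) pool series in order to locate changes. To our knowledge, the minimax rate is new even for $M=1$.

3. **Mixtures and contamination.** Heinrich and Kahn (2018) and Wu and Yang (2020) obtain the rate $n^{-1/(4k-2)}$ for $k$-component mixtures. Gadat et al. (2020) estimate one contaminating component, and Kotekal and Gao (2024) estimate a null mean under mean shifts. From the first two papers we borrow moment matching, the grouping of atoms by scale, polynomial test functions and projection onto feasible moments. Our mixture, unlike theirs, evolves over time, with weights that can only grow as one looks further back. Exploiting this constraint sharply is the main new step, and it produces the term $3^M$.

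We also use Le Cam's method (see Tsybakov, 2009), Doeblin's coupling and the simulation lemma (Kearns and Singh, 2002).

### 1.3. Organisation of the paper

Section 2 defines the model, Section 3 presents the algorithm and Section 4 states the results. All proofs are in the Supplement that follows the references.

## 2. Preliminaries: offline RL with staggered changes

### 2.1. Data, policy and regret

***Data.*** We observe $N$ independent trajectories $\{(S_{i,t},A_{i,t}):0\le t\le T\}$ of MDPs with finite state and action spaces. The reward $R_{i,t}=R(S_{i,t},A_{i,t},S_{i,t+1})\in[0,1]$ is a known function of the transition. The transition from time $T-u$ to time $T-u+1$ is said to have *lag* $u$.

***Policy.*** A procedure maps the data to a stationary, possibly randomised, policy $\pi_i$ for each subject.

***Regret.*** The current dynamics persist after time $T$. For a discount factor $\gamma\in(0,1)$, let
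$$J(\pi)=\frac1N\sum_{i=1}^N\sum_{t>T}\gamma^{t-T-1}\mathbb E^\pi R_{i,t}.$$
The regret of $\pi$ is $\sup_{\pi^*}J(\pi^*)-J(\pi)$.

### 2.2. Asynchronous environments

**Assumption 1 (One change between clusters).** There are at most $K$ current kernels $p_k$ and at most $M$ past kernels $q_m$. Subject $i$ has an age $\tau_i\in\{1,\dots,T\}$. It follows $p_{k(i)}$ at lags $u\le\tau_i$ and $q_{m(i)}$ at lags $u>\tau_i$. We write $M=\infty$ if the number of past kernels is unrestricted.

**Assumption 2 (Staggering).** For constants $\alpha\ge1$ and $\Lambda\ge1$,
$$\#\{i:\tau_i<u\}\le\Lambda N(u/T)^\alpha,\qquad u=1,\dots,T.$$

The kernels, memberships and ages are unknown. We make three comments.

- The case $K=M=1$ is the asynchronous evolution of Hu et al., and $K=1<M$ is an asynchronous merge. Taking $K>1$ adds splits and switches.
- The value $\alpha=1$ corresponds to changes arriving at a bounded rate. Larger $\alpha$ makes recent changes rarer.
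- We assume nothing about the size of a change or the separation between past kernels.

## 3. Policy learning without change point detection

### 3.1. Motivation and limitations of data rectangles

Let $\alpha=1$ and $K=1$. The ages $\tau_i=\lceil iT/N\rceil$ satisfy Assumption 2, and their best rectangle holds at most $N+T$ transitions. By the usual two-point argument, a method confined to it has worst-case regret of order at least $(N+T)^{-1/2}$. For $N\le T$, this is the rate of a single stationary trajectory.

The following informal calculation shows what limits every other method. Measure a transition probability in units of $T^{-1/2}$, and compare two environments with $M=1$.

- In the first, the current level is $0$, and a fraction $2\delta/\sigma$ of the subjects left level $\sigma$ at lag $hT$.
- In the second, the current level is $\delta$, and a fraction of about $\delta/(2\sigma)$ left level $2\sigma$ at the same lag.

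Assumption 2 requires $\delta/\sigma\lesssim h$. The recent data cannot separate the two environments if $Nh\delta^2\lesssim1$. In the older data, the first two cross-sectional moments agree to leading order and the third differs by order $\delta\sigma^2$. These data cannot separate them either if $N\delta^2\sigma^4\lesssim1$. All three constraints hold for $\sigma=N^{-1/14}$, $h=N^{-2/7}$ and $\delta=N^{-5/14}$.

### 3.2. The main idea: one time scale per past cluster

With several past clusters, the construction can be repeated. Whenever the accumulated evidence is about to expose the difference, a larger group with a smaller jump cancels one more moment. This leads to the following scales. Let $b=2\alpha+1$ and $B_0=1$. For finite $M$ and $1\le j\le M$, put
$$\sigma_j=\varepsilon^{b^{j-1}},\qquad B_j=\sigma_1\cdots\sigma_j,\qquad h=B_M^4,\qquad t_j=h/B_{j-1}^2,\qquad \delta_*=\varepsilon h^\alpha, \tag{1}$$
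where $\varepsilon\in(0,1]$ solves $Nh\delta_*^2=1$. Set $t_j=1$ for $j>M$, and $D=3M+2$.

For $M=\infty$, set instead $D=1$, $t_1=h=N^{-1/b}$, $t_2=t_3=1$ and $\delta_*=h^\alpha$.

The algorithm uses consecutive windows of length proportional to $t_jT$. Across these windows, each subject's mean is a step function. We fit the distribution of these step functions over the population.

### 3.3. The detailed algorithm

The tuning constants $\kappa$ (small) and $\rho,C_0,C_{cl}$ (large) are fixed in the proof. The constants $\underline p,\omega,s_{cl}$ are defined in Section A.2.

- **Input.** Starting from lag 1, form consecutive windows $\mathcal T_0,\dots,\mathcal T_{D+2}$, where $\mathcal T_j$ has $2\ell_j$ lags. Take $\ell_j=\lceil\kappa t_jT\rceil$ for $j\ge1$. Take $\ell_0=\lceil C_{cl}\log T\rceil$ if $K>1$, and $\ell_0=0$ otherwise. For each $(s,a,s')$, consider the first $\lceil\underline p^2\ell_j/2\rceil$ visits of subject $i$ to $(s,a)$ in the more recent half of $\mathcal T_j$. Let $\hat\theta_{i,j}$ be the proportion that lead to $s'$, or zero if there are too few visits.

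- **Step 1: Clustering** (only if $K>1$). Compare the kernels estimated from $\mathcal T_0$ in the maximum norm. Keep a subject if more than $\omega N/3$ estimates lie within $s_{cl}/8$ of its own. Link kept subjects whose estimates lie within $s_{cl}/2$. Run Steps 2–4 on each connected component, whose size we denote by $N'$. If $K=1$, use all subjects.

- **Step 2: Localisation.** For each $(s,a,s')$, let $\tilde\theta$ be a median of the $\hat\theta_{i,D+2}$. Put $X_{i,j}=\sqrt T(\hat\theta_{i,j}-\tilde\theta)$ and $W_i=\mathbb 1\{|X_{i,D+1}|\le2\rho\}$. Let $\hat\mu$ place mass $W_i/N'$ at $(X_{i,1},\dots,X_{i,D})$.

- **Step 3: Moment fitting.** For finite $M$, let $\hat x_0$ be the centre of a step measure nearest to $\hat\mu$, as defined below. For $M=\infty$, let $\hat x_0$ be $\sum_iW_iX_{i,1}/\max(1,\sum_iW_i)$, clipped to $[-\rho,\rho]$. Estimate the transition probability by $\tilde\theta+\hat x_0/\sqrt T$.

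- **Step 4: Policy learning.** Project each estimated row onto the simplex, and compute an optimal policy for the resulting kernel.

- **Output** that policy for the members of each component, and any policy for discarded subjects.

***Step measures.*** Write $\langle x\rangle=\max(1,|x|)$. A step measure has a *centre* $x_0\in[-\rho,\rho]$, *atoms* $x_1,\dots,x_M\in[-\sqrt T,\sqrt T]$ and total mass at most one. It places mass $\nu_0\ge1/2$ at $(x_0,\dots,x_0)\in\mathbb R^D$. For $1\le k\le D$, it places mass $\nu_{m,k}\ge0$ at the vector whose first $k-1$ entries equal $x_0$ and whose other entries equal $x_m$. We say that this vector *steps at $k$*. We require
$$w_{m,j}:=\sum_{k\le j}\nu_{m,k}\le C_0\,t_j^\alpha\langle x_m\rangle^{-3M-1},\qquad 1\le j\le D. \tag{2}$$

***Distance.*** For $I\subseteq\{1,\dots,D\}$, let $z^I=\prod_{j\in I}z_j$ and $t_I=\min_{j\in I}t_j$, with $t_\emptyset=1$. Define
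$$\|\mu-\mu'\|=\max_I\ t_I^{1/2}\Big|\int z^I\,d(\mu-\mu')\Big|,$$
where $I$ ranges over the sets with at most one index in $\{1,\dots,M\}$. A nearest step measure exists by compactness. For a fixed centre and fixed atoms, finding it is a linear programme.

## 4. Theory

Throughout, $N\le T^2$ and $T$ is sufficiently large. The constants $c,C>0$ may depend on $M$, the sizes of the state and action spaces, and the constants in the assumptions. They do not depend on $N$, $T$ or $\gamma$.

Two regularity conditions are deferred to Section A.2. Assumption 3 bounds the transition and behaviour probabilities away from zero. Assumption 4 requires the *current* clusters to be large and separated.

### 4.1. Minimax regret

**Table 1.** The exponent $\beta$ in the minimax regret $(1-\gamma)^{-1}(N^\beta T)^{-1/2}$, for $\alpha=1$ and $K=1$.

| Revealed to the learner | $M=1$ | $M=2$ | $M=3$ | $M\to\infty$ |
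|---|---|---|---|---|
| Nothing | 5/7 | 17/25 | 53/79 | 2/3 |
| Past kernels | 3/4 | 9/13 | 27/40 | 2/3 |
| Past memberships | 5/7 | 5/7 | 5/7 | 5/7 |
| Past kernels and memberships | 3/4 | 3/4 | 3/4 | 3/4 |
| Change points | 1 | 1 | 1 | 1 |

Table 1 summarises our findings. For general $\alpha$, with $b=2\alpha+1$, its first row becomes
$$\beta_M=\frac{\alpha(2b^M-1)}{b^{M+1}-\alpha-1},\qquad\beta_\infty=\frac{2\alpha}{2\alpha+1}. \tag{3}$$
We compare this with three benchmarks.

- **Oracle.** We have $\beta_M<1$ for every finite $\alpha$, so no method matches an oracle that knows the change points. The rate of Hu et al. is recovered as $\alpha\to\infty$.
- **Rectangles.** In the example of Section 3.1, the effective sample size rises from at most $N+T$ to $N^{\beta_M}T$.
- **One recent window.** Balancing the bias and variance of a recent average gives $\beta_\infty$. This is optimal for $M=\infty$ and polynomially suboptimal for every finite $M$.

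**Theorem 1 (Lower bound).** *Let $M\in\{1,2,\dots,\infty\}$. Take states and actions in $\{-1,1\}$, with $R(s,a,s')=\mathbb 1\{s'=1\}$. For every procedure, there is an environment with $K=1$ satisfying Assumptions 1–4 in which the expected regret is at least*
$$\frac{c}{(1-\gamma)\sqrt{N^{\beta_M}T}}.$$

**Theorem 2 (Upper bound).** *Let $M\in\{1,2,\dots,\infty\}$. Under Assumptions 1–4, the expected regret of the algorithm in Section 3.3 is at most*
$$\frac{C}{1-\gamma}\left\{\frac1{\sqrt{N^{\beta_M}T}}+\mathbb 1\{K>1\}\Big(\frac{\log T}{T}\Big)^\alpha\right\}.$$

The bounds match when $K=1$, and for every $K$ when $N\le T$. The lower bound also applies to any larger model, such as one with several changes per subject.

### 4.2. The value of side information

**Theorem 3.** *Let $K=1$, $M<\infty$ and $\beta_M^\circ=2\alpha b^M/(b^{M+1}-1)$. Suppose that the learner is given side information. Then the bounds of Theorems 1 and 2 both hold, the latter for a modified algorithm, with $\beta_M$ replaced by:*

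- *(a) $\beta_M^\circ$, if the past kernels are given;*
- *(b) $\beta_1$, if the past memberships are given, and $\beta_1^\circ$ if the past kernels are given too;*
- *(c) $1$, if the ages are given.*

Finally, we comment on the scope of these results. The hard environments have recent changes of size at most $T^{-1/2}$, too small to be detected reliably in one trajectory. They violate the width assumption of Hu et al., so Theorem 1 does not contradict their bound. Our algorithm takes $M$ and the constants in the assumptions as known. We have not optimised its constants or studied it numerically.

## Supplement A. Notations, conditions and proofs

### A.1. Notations

We write $[x]$ for the unit mass at $x$, and $N_0$ for a sufficiently large constant.

From (1), $B_j=\varepsilon^{(b^j-1)/(2\alpha)}$, $h=\varepsilon^{2(b^M-1)/\alpha}$ and $\delta_*=\varepsilon^{2b^M-1}$. Hence, for $j\le M<\infty$,
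$$t_j^\alpha\sigma_j=\delta_*,\qquad t_jB_{j-1}^2=h,\qquad\sigma_M\le B_{M-1},\qquad t_j\le\varepsilon^2. \tag{4}$$
Solving $Nh\delta_*^2=1$ shows that $\varepsilon\to0$ as $N\to\infty$. For every $M\le\infty$, it also gives
$$\delta_*^2=N^{-\beta_M},\qquad\delta_*\le h,\qquad hT\ge N^{-1/3}T\ge T^{1/3}.$$

### A.2. Additional assumptions

**Assumption 3 (Positivity).** Actions are drawn from a stationary behaviour policy. All its probabilities, and all entries of every $p_k$ and $q_m$, are at least a constant $\underline p\in(0,1/4]$.

**Assumption 4 (Current clusters).** For constants $\omega,s_{cl}\in(0,1]$, each current cluster has at least $\omega N$ members, and any two current kernels differ by at least $s_{cl}$ in some entry.

### A.3. An auxiliary lemma

**Lemma A.1 (Moment comparison).** *Let $M<\infty$ and $N\ge N_0$. Any two step measures $\mu,\mu'$, with centres $x_0,x_0'$, satisfy*
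$$|x_0-x_0'|\le C\big(\delta_*+h^{-1/2}\|\mu-\mu'\|\big).$$

### A.4. Proof of Lemma A.1

Translate both measures, and exchange them if necessary, so that the centres are $0$ and $\delta\in(0,2\rho]$. The translation is bounded, so it changes $C_0$ and $\eta:=\|\mu-\mu'\|$ by bounded factors. We may assume that
$$\delta\ge C_1(\delta_*+\eta h^{-1/2}) \tag{5}$$
for a large constant $C_1$, since otherwise the lemma holds. We show that then $\delta B_M^2\le C\eta$, which suffices because $B_M^2=h^{1/2}$.

Let $\mathcal X$ be the list of all $2M$ atoms, with repeated values kept as separate entries. For $x\in\mathcal X$, let $w_{x,j}$ be the weight (2) in the measure to which $x$ belongs. Put $n=M+2$. The proof has four steps.

**Step 1: two inequalities.** For a polynomial $g(z)=\sum_kg_kz^k$, write $g^{[j]}=\sum_kg_kz_{j+1}\cdots z_{j+k}$. This equals $g(x)$ when all coordinates after the $j$th equal $x$.

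Let $f$ be a product of at most $2M$ factors of the form $(z-x)/\langle x\rangle$, so that its coefficients are bounded. Let $g(z)=\{f(z)-f(0)\}/z$. For $j\le M+1$, consider
$$G=(z_j-\delta)\{f(0)+z_ng^{[n]}\}.$$
Under either measure, $G=(x-\delta)f(x)$ at a vector that steps to $x$ at some $k\le j$. At all other vectors of $\mu'$, $G=0$. At the other vectors of $\mu$, $G=-\delta f(x)$ if $j<k\le n$, and $G=-\delta f(0)$ otherwise.

Since $|\int G\,d(\mu-\mu')|\le C\eta t_j^{-1/2}$, there are numbers $\bar\nu\ge1/2$ and $0\le\bar\nu_x\le w_{x,n}$ such that
$$\delta\Big|\bar\nu f(0)+\sum_{x\in\mathcal X}\bar\nu_xf(x)\Big|\le\sum_{x\in\mathcal X}w_{x,j}|(x-\delta)f(x)|+C\eta t_j^{-1/2}. \tag{6}$$

Next, for $y\in\mathcal X$, let $f_y(z)=\prod_{x\in\mathcal X\setminus\{y\}}(z-x)/\langle x\rangle$. If $y$ belongs to $\mu$, consider $z_n(z_{n+1}-\delta)f_y^{[n+1]}$.

- Under $\mu'$ it vanishes, because either $z_{n+1}=\delta$ or the last factor is $f_y(x)=0$.
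- Under $\mu$ it vanishes except at vectors that step to $y$ at some $k\le n$.

If $y$ belongs to $\mu'$, use $(z_n-\delta)z_{n+1}f_y^{[n+1]}$ in the same way. In both cases,
$$w_{y,n}\,|y(y-\delta)f_y(y)|\le C\eta. \tag{7}$$

**Step 2: choosing the polynomial.** Order $\mathcal X$ so that $|y_1|\ge\dots\ge|y_{2M}|$, and scan it in this order. With $d$ denoting the number of roots selected so far, *accept* $y_l$ if
$$|y_l|\ge2^{2M+1-l}\max(\sigma_{d+1},\delta).$$
At the first failure, reject that atom and all later ones. An accepted atom is selected as a *root* if it is the second, fourth, sixth, … accepted atom of its sign.

From now on, $d$ is the final number of roots. The $k$th root has modulus at least $\sigma_k$.

Suppose first that $d=M$. Then all atoms are accepted, and each root is paired with a non-root of at least the same modulus. Apply (6) with $j=M+1$ and $f(z)=\prod_{x\in\mathcal X}(z-x)/\langle x\rangle$. This polynomial vanishes on $\mathcal X$ and has $|f(0)|\ge B_M^2$. Thus $\delta B_M^2\le C\eta$, as required.

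Now suppose that $d<M$. Take $j=d+1$ and
$$f(z)=\prod_{\text{roots }r}\frac{z-r}{\langle r\rangle},\qquad\text{so that}\quad|f(0)|\ge B_d.$$
Every accepted atom has modulus at least $2\max(\sigma_j,\delta)$. Every rejected atom has modulus at most $4^M\max(\sigma_j,\delta)$, and at most half that of any accepted atom.

**Step 3: finding an influential atom.** A rejected atom $x$ satisfies $0<f(x)/f(0)\le2^M$. On the left of (6), its term therefore has the sign of $f(0)$. By (2) and (4), its term on the right is at most
$$Ct_j^\alpha(\sigma_j+\delta)|f(0)|\le C(\delta_*+\varepsilon^2\delta)|f(0)|.$$
Also, $\eta t_j^{-1/2}=\eta h^{-1/2}B_d\le\eta h^{-1/2}|f(0)|$.

By (5), these contributions total at most $\delta|f(0)|/4$ once $C_1$ and $N_0$ are large. The roots contribute nothing. Hence some accepted non-root $y$ satisfies
$$a_y|f(y)|\ge c\,\delta|f(0)|,\qquad\text{where } a_y=w_{y,j}|y-\delta|+\delta w_{y,n}. \tag{8}$$

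Put $\bar y=\min(1,|y|)\ge\sigma_j$. We have
$$a_y\le2w_{y,n}|y|,\qquad a_y\le C\langle y\rangle^{-3M}\delta\bar y/\sigma_j. \tag{9}$$
The first bound uses $|y|\ge2\delta$ and the monotonicity $w_{y,j}\le w_{y,n}$. The second uses (2) and $t_j^\alpha\le\delta/\sigma_j$.

Let $\Delta(x)=\min(1,|y-x|)$ and $Q=\prod_{\text{roots }r}\Delta(r)$. For every real $x$,
$$\frac{\Delta(x)}{2\langle y\rangle}\le\frac{|y-x|}{\langle x\rangle}\le2\langle y\rangle\Delta(x). \tag{10}$$
In particular, $|f(y)|\le C\langle y\rangle^MQ$. Together with (8) and the second bound in (9), this gives
$$\bar yQ\ge c\,\langle y\rangle^{2M}\sigma_j|f(0)|. \tag{11}$$

**Step 4: interlacing.** Let $\mathcal O$ consist of the $2M-d-1$ non-roots other than $y$. We claim that
$$\prod_{x\in\mathcal O}\Delta(x)\ge c\,\bar y^{\,2(M-d)-1}Q. \tag{12}$$
Among the accepted atoms of each sign, non-roots and roots alternate. We match them as follows.

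- Match each accepted $x\in\mathcal O$ having the sign of $y$ to the adjacent root in the direction of $y$.
- Match each root of the opposite sign to the preceding non-root of that sign.

This matching is one-to-one. In each pair $(x,r)$, the root lies between $x$ and $y$, so $\Delta(x)\ge\Delta(r)$.

At most one root is unmatched, namely the last accepted atom having the sign of $y$. It lies between $0$ and $y$, so it has $\Delta(r)\le\bar y$. Each unmatched $x\in\mathcal O$ is either rejected or of the opposite sign, so it has $\Delta(x)\ge\bar y/2$. There are $2(M-d)-1$ such $x$ if all roots are matched, and one more otherwise. This proves (12).

Finally, we use in turn (7) with (10), then (9) with (12), and then (8) with (11):
$$
\begin{aligned}
\eta&\ge c\,w_{y,n}\,y^2|f(y)|\,\langle y\rangle^{-2M}\prod_{x\in\mathcal O}\Delta(x)\\
&\ge c\,a_y|f(y)|\,\langle y\rangle^{-2M}(\bar yQ)\,\bar y^{\,2(M-d)-1}\\
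&\ge c\,\delta f(0)^2\sigma_{d+1}^{2(M-d)}\ \ge\ c\,\delta B_M^2 .
\end{aligned}
$$
The last inequality holds because $\sigma_{d+1}\ge\dots\ge\sigma_M$. ∎

### A.5. Proof of Theorem 1

The behaviour policy is uniform, and $S_{i,0}=1$. Given $\delta\in(0,1/2]$, define the kernel of *level* $x\in[0,1]$ by
$$p(s'\mid s,a)=\frac12\Big\{1+as'\,\frac{x-\delta/2}{\sqrt T}\Big\}.$$
Its entries are at least $1/4$ when $T\ge4$. Action $-1$ is optimal at level $0$, and action $1$ is optimal at level $\delta$. We first reduce the theorem to a problem about measures.

**Lemma A.2.** *Let $H\ge0$ and $1/T\le t_1<\dots<t_{H+1}=1$. For $j\le H$, let $\lambda_j,\lambda_j'$ be finitely supported non-negative measures on $[2\delta,1]$, and let $\bar\lambda$ be the total mass of all of them. Suppose that, for some numbers $\zeta_j$ and a small absolute constant $c_0$:*

*(a) $\big|\sum_{l\le j}\int x^k\,d(\lambda_l-\lambda_l')-\mathbb 1\{k=0\}\big|\le2^k\zeta_j$ for all $k\ge0$ and $1\le j\le H$;*

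*(b) $\delta\sum_{j\le H}t_j^{-\alpha}\sum_{l\le j}\int x^{-1}d(\lambda_l+\lambda_l')\le1/16$;*

*(c) $N\delta^2\{t_1+\sum_{j=1}^Ht_{j+1}\zeta_j^2+\delta^2(1+\bar\lambda)^2\}\le c_0$.*

*Then every procedure has expected regret at least $\delta/\{32(1-\gamma)\sqrt T\}$ in some environment with $K=1$ that satisfies Assumption 2. Its past levels lie either all in the support of $\sum_j\lambda_j$ or all in the support of $\sum_j\lambda_j'$.*

#### A.5.1. Proof of Lemma A.2

**Step 1: two priors.** Under $\Pi$, the current level is $0$. Independently, each subject receives age $\lceil t_jT\rceil$ and past level $x$ with probability $\delta\lambda_j\{x\}/x$. Under $\Pi'$, the current level is $\delta$ and this probability is $\delta\lambda_j'\{x\}/(x-\delta)$. With the remaining probability, which is at least $7/8$ by (b), the subject has age $T$.

Assumption 2 holds if, for each $j$, at most $Nt_j^\alpha$ subjects receive one of the first $j$ ages. By Markov's inequality and (b), this fails with probability at most $1/8$ under either prior.

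**Step 2: the priors are hard to distinguish.** Consider one subject, and let $v_u$ be its level at lag $u$. Put $\vartheta=-\delta/(2\sqrt T)$. Given the levels, the signs $Y_u=A_{T-u}S_{T-u+1}$ are independent with means $\vartheta+v_u/\sqrt T$, and they are independent of the actions. Relative to the constant level $0$, the likelihood ratio is
$$\prod_{u=1}^T\big(1+v_u\xi_u/\sqrt T\big),\qquad\xi_u=\frac{Y_u}{1+\vartheta Y_u}.$$
Under this reference law, the $\xi_u$ are independent and centred, with variance at most $2$.

Let $\mathcal L$ and $\mathcal L'$ be the averages of the likelihood ratio under the two priors. Since $\mathcal L\ge7/8$, orthogonality bounds the $\chi^2$ divergence for one subject by
$$\chi^2\le2\,\mathbb E(\mathcal L-\mathcal L')^2\le2\sum_{U\ne\emptyset}(2/T)^{|U|}c_U^2,\qquad c_U=\mathbb E_\Pi\prod_{u\in U}v_u-\mathbb E_{\Pi'}\prod_{u\in U}v_u .$$

Fix $U$ with $|U|=k$. Let $j$ be the number of indices $l\le H$ with $\lceil t_lT\rceil<\min U$. The expectation under $\Pi$ equals $\delta\sum_{l\le j}\int x^{k-1}d\lambda_l$. For $k=1$, the expectation under $\Pi'$ equals $\delta+\delta\sum_{l\le j}\int d\lambda_l'$.

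For $k\ge2$, we split the expectation under $\Pi'$ according to the subject's age.

- Ages below $\min U$ contribute $\delta\sum_{l\le j}\int x^k(x-\delta)^{-1}d\lambda_l'$. This is within $2\delta^2\bar\lambda$ of $\delta\sum_{l\le j}\int x^{k-1}d\lambda_l'$.
- For the other ages, $v_{\min U}=\delta$. They contribute at most $\delta\,\mathbb E_{\Pi'}\max_uv_u\le\delta^2(1+\bar\lambda)$.

With $\zeta_0=1$, condition (a) now gives $|c_U|\le2^k\delta\zeta_j+3\delta^2(1+\bar\lambda)$.

At most $T^{k-1}/(k-1)!$ sets of size $k$ share a given minimum, and at most $2t_{j+1}T$ minima correspond to a given $j$. Summing and using (c), we get $N\chi^2\le Cc_0\le1/2$. The total variation distance between the two laws of the full data is therefore at most $\frac12(e^{1/2}-1)^{1/2}<1/2$.

**Step 3: regret.** Let $\phi=(2N)^{-1}\sum_{i,s}\pi_i(1\mid s)\in[0,1]$. At every future time, each state has probability at least $1/4$, and the wrong action loses $|\vartheta|$ in expected reward. The regret is thus at least $\delta\phi/\{4(1-\gamma)\sqrt T\}$ under $\Pi$. The same bound holds under $\Pi'$ with $1-\phi$ in place of $\phi$.

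Let $E$ be the event that Assumption 2 holds. Steps 1 and 2 give
$$\mathbb E_\Pi(\phi\mathbb 1_E)+\mathbb E_{\Pi'}\{(1-\phi)\mathbb 1_E\}\ge1-\tfrac12-\tfrac28=\tfrac14.$$
One of the two terms is at least $1/8$, and the lemma follows. ∎

#### A.5.2. The construction for finite $M$

For $N<N_0$, whatever $M$ is, apply Lemma A.2 with $H=0$ and $\delta=cN^{-1/2}$.

Now let $N\ge N_0$, so that $\varepsilon\le1/2$ and $\sigma_{j+1}\le\sigma_j/4$. Take $H=M$, the $t_j$ from (1), and $\delta=c_1\delta_*$ for a small constant $c_1$.

For a finite set $Z\subset(0,1]$, define the signed measure
$$L_Z=\sum_{x\in Z}\Big(\prod_{y\in Z\setminus\{x\}}\frac{y}{y-x}\Big)[x].$$
Integrating a function against $L_Z$ evaluates its Lagrange interpolant at $0$. The interpolation remainder formula gives
$$\Big|\int x^k\,dL_Z-\mathbb 1\{k=0\}\Big|\le\binom{k}{|Z|}\prod_{y\in Z}y\le2^k\prod_{y\in Z}y. \tag{13}$$

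The measures $\lambda_j$ will be supported on $\sigma_1,\dots,\sigma_M$. The measures $\lambda_j'$ will be supported on the nearby points
$$\sigma_l'=\sigma_l(1+g_l),\qquad g_l=c_2\prod_{l<i\le M}(\sigma_i/\sigma_l)^2,$$
where $c_2\le1$ is a small constant. Each prior then uses at most $M$ past kernels.

**Stages $j<M$.** Let $Z_j=\{\sigma_1,\dots,\sigma_j\}$, with $L_{Z_0}=0$. Let $\lambda_j$ be the positive part of $L_{Z_j}-L_{Z_{j-1}}$. Let $\lambda_j'$ be its negative part, with the mass at each $\sigma_l$ moved to $\sigma_l'$.

Every weight of $L_{Z_j}$ has modulus at most $2^M$. Hence these stages together place mass at most $M2^{M+1}$ on any point.

For $l<M$, moving from $\sigma_l$ to $\sigma_l'$ changes $x^k$ by at most $k\sigma_lg_l\le k\sigma_M$. By (4), $\sigma_M\le B_j$ for all $j<M$. So (13) gives (a) with $\zeta_j=CB_j$.

**Stage $M$.** Let $Z_*$ consist of all $2M$ points. We examine the weight of $L_{Z_*}$ at $\sigma_l$ or $\sigma_l'$, factor by factor.

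- The partner point contributes $(1+g_l)/g_l$ at $\sigma_l$, and $-1/g_l$ at $\sigma_l'$.
- Each point with index $i<l$ contributes a factor in $[1,2]$.
- Each pair with index $i>l$ contributes two negative factors. Their product lies between $\frac14(\sigma_i/\sigma_l)^2$ and $16(\sigma_i/\sigma_l)^2$.

The weights are therefore positive at each $\sigma_l$ and negative at each $\sigma_l'$. Their moduli lie between $c/c_2$ and $C/c_2$, where $c$ and $C$ depend only on $M$.

Fix $c_2$ so that these moduli exceed $M2^{M+1}$. We can then choose *non-negative* measures $\lambda_M$ and $\lambda_M'$, on the required points, such that $\sum_{j\le M}(\lambda_j-\lambda_j')=L_{Z_*}$. By (13), condition (a) holds with $\zeta_M=2^MB_M^2$.

**Conditions (b) and (c).** We have $\bar\lambda\le C$. The first $j$ stages use only points at or above $\sigma_j$, and $\sigma_j\ge\delta_*\ge2\delta$. By (4), the left side of (b) is at most $C\delta\sum_j(t_j^\alpha\sigma_j)^{-1}\le Cc_1$.

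Also, $t_1=h$, $t_{j+1}\zeta_j^2\le Ch$ for all $j\le M$, and $\delta^2\le h$. The left side of (c) is thus at most $CN\delta^2h=Cc_1^2$. For small $c_1$, Lemma A.2 gives the theorem.

#### A.5.3. The construction for $M=\infty$

Let $N\ge N_0$ and $\delta=c_1h^\alpha$. For this construction, take $t_j=2^{j-1}h$ for $j\le H$, where $H$ is the last index at which this is below one. Put $\sigma_j=(2/3)^j$ and $\lambda_j=[\sigma_j]$. Put $\lambda_1'=0$ and $\lambda_j'=[\sigma_{j-1}]$ for $j\ge2$. All these points exceed $h/2\ge2\delta$.

The sum in (a) telescopes, so (a) holds with $\zeta_j=\sigma_j$. Since $\alpha\ge1$, the left side of (b) is at most $Cc_1\sum_j(3/4)^j$.

Finally, $\sum_jt_{j+1}\zeta_j^2\le h\sum_j(8/9)^j$ and $\delta^2(1+\bar\lambda)^2\le Ch^2\log^2(2/h)\le Ch$. Hence (b) and (c) hold for small $c_1$, and Lemma A.2 applies. ∎

### A.6. Proof of Theorem 2

The proof has four parts.

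**Part 1: making the windows independent.** Generate each trajectory by independent random maps, one for each transition. By Assumption 3, each map can be chosen so that, with probability at least $\underline p$, it sends all states to a fixed state $s_0$.

For each window, run a copy of the chain from $s_0$ at the window's earliest time, using the same maps. The copy agrees with the trajectory throughout the recent half of the window, except with probability at most $(1-\underline p)^{\ell_j}$.

Each step is a visit to $(s,a)$ with conditional probability at least $\underline p^2$. Too few visits therefore occur with probability at most $e^{-c\ell_j}$. In that case, complete the sample with independent draws from the kernel in force at the window's latest time.

The resulting estimates are independent across subjects and windows. Since $N\le T^2$, they all equal the $\hat\theta_{i,j}$ with probability at least $1-CT^{-2}$, provided that $C_{cl}$ is large. The regret never exceeds $(1-\gamma)^{-1}$, and $T^{-2}\le(NT)^{-1/2}$. We may therefore analyse these estimates instead, and we keep the same notation.

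Each estimate is an average of binary variables. Given the history up to the relevant visit, each variable has mean equal to the subject's current or past transition probability, according to its lag.

**Part 2: clustering.** If $K>1$, call a subject *settled* when $\tau_i\ge2\ell_0$. At most $\Lambda N(2\ell_0/T)^\alpha\le\omega N/3$ subjects are unsettled. Their regret accounts for the second term in the theorem.

By Hoeffding's inequality, with probability at least $1-CT^{-2}$, every settled subject's estimate is within $s_{cl}/16$ of its current kernel. On this event, all settled subjects are kept, and every kept subject is within $3s_{cl}/16$ of some current kernel. Each component therefore consists of all settled members of one cluster, possibly with some unsettled subjects. Unsettled subjects follow their past kernels throughout $\mathcal T_1,\dots,\mathcal T_{D+2}$, so their current kernels play no further role.

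We condition on the estimates from $\mathcal T_0$ and fix a component. Its size satisfies $N'\ge2\omega N/3$, which is trivial if $K=1$.

The windows $\mathcal T_0,\dots,\mathcal T_j$ contain at most $4(D+3)\kappa t_jT$ lags. By Assumption 2, we can fix $\kappa$ so small that the windows fit in the sample and
$$\text{at most } N't_j^\alpha/10 \text{ members follow a past kernel anywhere in }\mathcal T_1,\dots,\mathcal T_j. \tag{14}$$
In particular, at least $0.9N'$ members are *clean*, meaning that they follow the current kernel in all windows.

**Part 3: estimation error.** Fix $(s,a,s')$, and let $\theta$ be the current transition probability. Put
$$x_0=\sqrt T(\theta-\tilde\theta),\qquad x_m=\sqrt T\{q_m(s'\mid s,a)-\tilde\theta\}.$$
For a clean subject and $j>D$, $\hat\theta_{i,j}$ has mean $\theta$ and variance at most $C/T$. Choose $\rho$ so that it lies within $\rho/\sqrt T$ of $\theta$ with probability at least $0.9$.

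At least $0.4N'$ clean estimates are as far from $\theta$ as the median is. This gives both $\mathbb Ex_0^2\le C$ and $\mathbb P(|x_0|>\rho)\le e^{-cN}$. Since $|\hat x_0|\le\rho$, the event $|x_0|>\rho$ contributes at most $Ce^{-cN}$ to $\mathbb E|\hat x_0-x_0|$. These bounds also give $\mathbb E|\hat x_0-x_0|\le C\delta_*$ when $N<N_0$.

Now let $N\ge N_0$, and condition on a value of $\tilde\theta$ with $|x_0|\le\rho$. Clean subjects have $\mathbb EW_i\ge0.9$. A subject that follows its past kernel somewhere in $\mathcal T_1,\dots,\mathcal T_D$ does so throughout $\mathcal T_{D+1}$. For such a subject, Hoeffding's inequality gives
$$\mathbb EW_i\le C\exp(-cx_{m(i)}^2). \tag{15}$$

Each $X_{i,j}$ is a convex combination of $x_0$ and $x_{m(i)}$, possibly random, plus a martingale term of variance at most $C/t_j$. Thus $\mathbb EX_{i,j}^2\le C(t_j^{-1}+x_{m(i)}^2)$ for $j\le D$. The last term is needed only for subjects satisfying (15). By independence, every set $I$ in the definition of the distance satisfies
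$$\mathbb E\Big(W_i\prod_{j\in I}X_{i,j}\Big)^2\le C/t_I. \tag{16}$$

*Finite $M$.* The vector $(\mathbb EX_{i,j})_{j\le D}$ consists of entries $x_0$, then at most one intermediate entry, then entries $x_{m(i)}$. It is a convex combination of two step vectors, possibly including the constant one, that differ in a single coordinate.

Each $z^I$ is affine in that coordinate, and the windows are independent. Hence there is a measure $\mu$ on step vectors with $\mathbb E\int z^Id\hat\mu=\int z^Id\mu$ for all $I$. It has centre $x_0$ and $\nu_0\ge0.81$. By (14) and (15), it satisfies (2) for a large enough $C_0$, so it is a step measure.

By (16), $\mathbb E\|\hat\mu-\mu\|\le CN^{-1/2}$. The fitted step measure lies within $2\|\hat\mu-\mu\|$ of $\mu$. Lemma A.1 then yields
$$\mathbb E|\hat x_0-x_0|\le C\{\delta_*+(Nh)^{-1/2}\}=2C\delta_*.$$

*$M=\infty$.* By (14) and (15), the average of the $W_i(X_{i,1}-x_0)$ has mean $O(h^\alpha)$. By the second moment bound above, its variance is $O\{(Nh)^{-1}\}$. The average of the $W_i$ exceeds $1/2$ except with probability $e^{-cN}$. So again $\mathbb E|\hat x_0-x_0|\le C\delta_*$.

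In both cases, the projected kernel $\hat p$ has expected maximum-norm error at most $C\delta_*/\sqrt T$.

**Part 4: from estimation error to regret.** Let $V^\pi$ and $\hat V^\pi$ be the value functions of a stationary policy under the current kernel $p$ and under $\hat p$. Under $p$, two copies of the chain can be coupled to meet with probability at least $\underline p$ at each step. Hence $\max V^\pi-\min V^\pi\le1/\underline p$.

Let $\hat P^\pi$ be the state transition matrix under $\hat p$ and $\pi$. Subtracting the two Bellman equations gives $\hat V^\pi-V^\pi=(\mathrm{Id}-\gamma\hat P^\pi)^{-1}\Gamma$, where
$$\Gamma(s)=\sum_{a,s'}\pi(a\mid s)\,(\hat p-p)(s'\mid s,a)\,\{R(s,a,s')+\gamma V^\pi(s')\}.$$
The rows of $\hat p-p$ sum to zero, so $|\Gamma|\le C\max|\hat p-p|$.

An optimal policy for $\hat p$ therefore loses at most
$$2\sup_\pi\max_s|\hat V^\pi(s)-V^\pi(s)|\le\frac{C\max|\hat p-p|}{1-\gamma}$$
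from every initial state. Taking expectations and using $\delta_*^2=N^{-\beta_M}$ completes the proof. ∎

### A.7. Proof of Theorem 3

**(a)** Replace $h=B_M^4$ by $h=B_M^2$ in (1). The relations (4) still hold, as do $\delta_*\le h$ and $h\ge N^{-1/3}$. Now $\delta_*=\varepsilon^{b^M}$ and $N^{-1}=\varepsilon^{(b^{M+1}-1)/\alpha}$, so that $\delta_*^2=N^{-\beta_M^\circ}$.

For the lower bound, follow Section A.5.2 with $\sigma_l'=\sigma_l$, and treat stage $M$ like the earlier stages. Then $\zeta_j=B_j$ and $t_{j+1}\zeta_j^2=h$ for all $j\le M$. Both priors use the same list of past kernels, so revealing it gives no information.

For the upper bound, fix the atoms in Step 3 of the algorithm at their known values. Lemma A.1 is then needed only for two measures with the same $M$ atoms. In Step 2 of its proof, scan these $M$ atoms and make every accepted atom a root.

- If $d<M$, Step 3 of that proof produces an accepted non-root. There is none, so (5) must fail.
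- If $d=M$, inequality (6) with $j=M+1$ gives $\delta B_M\le C\eta$, that is, $\delta\le C\eta h^{-1/2}$.

The conclusion of Lemma A.1 holds in both cases, and Section A.6 applies unchanged.

**(b)** The largest past cluster has at least $N/M$ members, and it satisfies Assumption 2 with $M\Lambda$ in place of $\Lambda$. Applying the algorithm for $M=1$ to this cluster gives both upper bounds. For the lower bounds, use the constructions for $M=1$ and give all subjects the same past label.

**(c)** When the ages are given, the clean subjects are known. The average of their $\hat\theta_{i,D+1}$ has expected error $O\{(NT)^{-1/2}\}$, and Part 4 of Section A.6 gives the upper bound. For the lower bound, apply Lemma A.2 with $H=0$ and $\delta=cN^{-1/2}$. All ages then equal $T$ under both priors, so revealing them gives no information. ∎
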